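\documentclass[reqno,twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\keywords{Optimal control, nonlocal nonlinearity, global optimality, reachable set, time optimal control}

\begin{document}
\title[Hidden convexity for a nonlocal parabolic equation]{Hidden convexity in terminal and time optimal control of a parabolic equation with a nonlocal nonlinearity}
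\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Neumann problem for $y_t-\Delta y+a(\int_\Omega y)\,y=v\chi_\omega$, with controls valued in an interval $[\alpha,\beta]\ni0$ and a convex cost of the final state. Without any smallness assumption, we prove that the first order conditions imply global optimality in three cases: $a$ is affine; $a$ is concave and the cost is minimal at zero; $a$ is convex and the initial state is zero. These properties of $a$ are needed only on the attainable range of the total mass. If $a$ is concave, $\inf a>0$ and $\alpha<0<\beta$, the minimal time null control is unique, bang-bang and characterized by the maximum principle. For terminal costs we also prove the converses. In particular, among all smooth nonnegative mortality rates $g(y,\int_\Omega y)$, the first order conditions are sufficient for all data and all convex terminal costs if and only if $g$ is an affine function of the total mass alone.
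\end{abstract}
\maketitle

\section{Introduction}
Throughout, $\Omega\subset\R^n$ ($n\ge1$) is a bounded connected open set with $C^\infty$ boundary, and $\omega$ is a nonempty open subset of $\Omega$. For $T>0$ we write $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$ and $\omega_T=(0,T)\times\omega$.

We are interested in the global solutions of
\begin{equation}\label{opt}
\min_{v\in\U}J(v),\qquad J(v):=\Phi(y_v(T)).
\end{equation}
Here $\Phi$ is a \emph{terminal cost}, by which we always mean a convex $C^1$ functional on $L^2(\Omega)$, and
\[
\U:=\{v\in L^\infty(\omega_T):\alpha\le v\le\beta\},\qquad \alpha\le0\le\beta,\quad\alpha<\beta .
\]
The state $y=y_v$ solves
\begin{equation}\label{model}
\left\{\begin{array}{rcll}
y_t-\Delta y+a(l(y(t)))\,y&=&v\chi_\omega&\text{in }Q,\\
\partial_\nu y&=&0&\text{on }\Sigma,\\
y(0,\cdot)&=&y^0&\text{in }\Omega,
\end{array}\right.
\qquad l(y):=\int_\Omega y\dd x .
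\end{equation}
The standard example is $\Phi(y)=\frac12\|y-y_d\|^2_{L^2(\Omega)}$. We call $\Phi$ a \emph{suppression cost} if it attains its minimum at $y=0$.

System \eqref{model} describes a population whose death rate depends on its total size, and which is supplied or removed in $\omega$; see \cite{CC,FG}. The following is in force whenever we deal with \eqref{model}.

\begin{assumption}\label{ass}
The function $a\in C^2(\R)$ is bounded, and $y^0\in L^2(\Omega)$.
\end{assumption}

\begin{remark}\label{remmass}
The mass $m_v(t):=l(y_v(t))$ solves
\begin{equation}\label{mass}
m'+a(m)m=\int_\omega v\dd x .
\end{equation}
Only the values of $a$ on the interval
\[
\M=\M(T,y^0):=\{m_v(t):v\in\U,\ 0\le t\le T\}
\]
matter, and our shape conditions are imposed there. If $a\ge a_0>0$, then for every $T$
\[
\M\subset\big[\min\{l(y^0),\alpha|\omega|/a_0\},\ \max\{l(y^0),\beta|\omega|/a_0\}\big].
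\]
Thus the boundedness of $a$ does not exclude the logistic law $a(m)=b_0+b_1m$ on $\M$. Saturating laws such as $b_0+b_1m/(b_2+m)$ with $b_1,b_2>0$ are concave for $m>-b_2$.
\end{remark}

The optimal control of \eqref{model} was studied by Kenne, Djomegne and Mophou \cite{KDM}, for a distributed tracking functional with a Tikhonov term. Since that problem is not convex, they complement the first order conditions with a second order analysis based on \cite{CT}. This identifies local minimizers. It leaves open when a solution of the first order system is a global minimizer, and when it is unique.

For nonlinear state equations, the general answers to these questions are restrictive or negative. Ahmad Ali, Deckelnick and Hinze \cite{ADH} certify global optimality for semilinear elliptic problems when the adjoint state is small relative to the Tikhonov parameter. For nonlinear ordinary differential equations, Polyak \cite{Po} and Rei{\ss}ig \cite{Re} prove that reachable sets are convex when the controls or the initial data range over small balls. Pighin \cite{Pi} constructs semilinear problems with several global minimizers. Christof and Hafemeyer \cite{CH} show that, without constraints, this happens for every non-affine weakly continuous control-to-state map if both a desired state and a desired control can be chosen. For minimal time null controls of the linear heat equation, uniqueness follows from the bang-bang property by averaging two optimal controls \cite{AEWZ,Wa}. Bang-bang properties are also known for semilinear equations \cite{PWZ,WY}, but there the averaging argument is not available.

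We show that \eqref{model} is an exception when the cost depends on the final state or the final time, and we determine how far the exception extends.
\begin{itemize}
\item Every solution of the first order conditions for \eqref{opt} is a global minimizer in each of the following cases (Theorem \ref{thmglobal}):
\begin{enumerate}
\item[(A)] $a$ is affine on $\M$;
\item[(B)] $a$ is concave on $\M$ and $\Phi$ is a suppression cost;
\item[(C)] $a$ is convex on $\M$ and $y^0=0$.
\end{enumerate}
The minimizer is unique unless its final state minimizes $\Phi$ over all of $L^2(\Omega)$. The corresponding reachable or controllable sets are convex (Theorem \ref{thmconvex}). Nothing is assumed to be small.
\item Suppose that $\inf a>0$, $\alpha<0<\beta$ and $a$ is concave on the attainable masses. Then exactly one control drives $y^0\ne0$ to zero in minimal time, and the maximum principle characterizes it (Theorem \ref{thmtime}). For a sigmoid $a$ there can be two such controls (Proposition \ref{proptwo}).
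\item For $y^0=0$ and any fixed $T$, the convexity of $a$ on $\M$ is necessary for the first order conditions to be sufficient for all terminal costs (Theorem \ref{thmzero}).
\item Replace $a(l(y))$ by any smooth nonnegative rate $g(y,l(y))$, which may also depend on the local density. The first order conditions are sufficient for all data and all terminal costs if and only if $g$ is an affine function of $l(y)$ alone. They are sufficient for all data and all suppression costs if and only if $g$ is a concave function of $l(y)$ alone. The same holds for the uniqueness property above (Theorem \ref{thmclass}). Here $\Omega,\omega,\alpha,\beta$ are fixed but arbitrary.
\end{itemize}
For the distributed functional of \cite{KDM} we obtain less: in case (A), every stationary point is optimal up to a factor independent of the target and of the Tikhonov parameter (Proposition \ref{propdist}).

The positive results combine two classical devices. One is the integrating factor for separable population models \cite{An,BI}. The other is the homogenization of Charnes and Cooper \cite{ChC} in fractional programming. Together they lead to the exact identity \eqref{key}, an increment formula in the tradition of Weierstrass and Krotov \cite{Kr}; see \cite{CPSA} for formulas of this type for general semilinear equations. What is special about \eqref{key} is that its remainder is a product of two scalars whose signs can be determined. Mangasarian's sufficient condition \cite{Ma} does not apply even in the logistic case, because the Hamiltonian contains a product of two linear forms in $y$. The converse results rest on the construction of adjoint states that are very small on suitable parts of $\omega_T$.

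Section \ref{secprel} collects preliminaries. Section \ref{secconvex} proves the convexity results and Section \ref{secglobal} the global optimality conditions. Section \ref{sectime} treats the minimal time problem, Section \ref{secnec} contains the converse results, and Section \ref{secconc} lists what remains open. A lemma on the heat equation in $\R^n$ is proved in the appendix.

\section{Preliminary results}\label{secprel}
We denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the inner product and norm of $L^2(\Omega)$, and by $e^{t\Delta}$ the Neumann heat semigroup. Solutions are taken in
\[
W(0,T)=\{y\in L^2(0,T;H^1(\Omega)):y_t\in L^2(0,T;H^1(\Omega)^\star)\}\subset C([0,T];L^2(\Omega)).
\]
The set $\U$ carries the weak-$\star$ topology, for which it is compact and metrizable.

In Section \ref{secnec} we also use the more general equation
\begin{equation}\label{general}
y_t-\Delta y+g(y,l(y(t)))\,y=v\chi_\omega\ \text{ in }Q,\qquad\partial_\nu y=0\ \text{ on }\Sigma,\qquad y(0)=y^0,
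\end{equation}
with $0\le g\in C^\infty(\R^2)$, $y^0\in L^\infty(\Omega)$ and bounded solutions. The notation $m_v$, $\M$ keeps its meaning. We write $f(y,m)$ for the reaction term $a(m)y$ or $g(y,m)y$.

\begin{lemma}\label{lemstate}
Each of \eqref{model} and \eqref{general} has a unique solution, and $v\mapsto y_v$ is continuous from $\U$ to $C([0,T];L^2(\Omega))$. For \eqref{model}, the solution is jointly continuous in $(y^0,v)$.
\end{lemma}
\begin{proof}
Local solutions are given by the contraction principle, in $L^2(\Omega)$ for \eqref{model} and in $L^\infty(\Omega)$ for \eqref{general}. They are global, by the energy estimate in the first case and by the bound $\|y(t)\|_\infty\le\|y^0\|_\infty+(\beta-\alpha)t$ in the second. On the resulting bounded sets the reaction term is Lipschitz for the $L^2$ norm. The map $v\mapsto\int_0^te^{(t-s)\Delta}(v\chi_\omega)\dd s$ is compact from $L^2(\omega_T)$ to $C([0,T];L^2(\Omega))$, so the continuity follows from Gronwall's inequality.
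\end{proof}

Hence \eqref{opt} has a solution, $\M$ is a compact interval, and the reachable set
\[
\RR(T,y^0):=\{y_v(T):v\in\U\}
\]
is compact in $L^2(\Omega)$.

An \emph{adjoint state along $u\in\U$} is a solution of
\begin{equation}\label{adjgen}
-q_t-\Delta q+f_y(y_u,m_u)\,q+\big(f_m(y_u,m_u),q\big)=0\ \text{ in }Q,\qquad\partial_\nu q=0\ \text{ on }\Sigma .
\end{equation}
This is a bounded linear perturbation of the heat equation in reversed time, so there is exactly one adjoint state for each $q(T)\in L^2(\Omega)$. For $q(T)=\Phi'(y_u(T))$, the usual computation (compare \cite[Section 5]{KDM}) gives $J'(u)w=\int_{\omega_T}qw$.

\begin{definition}
A control $u\in\U$ is \emph{stationary} for $\Phi$ if the adjoint state with $q(T)=\Phi'(y_u(T))$ satisfies $\int_{\omega_T}q(v-u)\ge0$ for all $v\in\U$. Equivalently, almost everywhere in $\omega_T$,
\begin{equation}\label{sign}
u=\alpha\ \text{ where }q>0,\qquad u=\beta\ \text{ where }q<0 .
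\end{equation}
\end{definition}
Every local minimizer, even in the sense of $L^\infty$, is stationary. The word \emph{optimal} always refers to global minimizers.

We shall use two known results.

\begin{theorem}[{\cite[Corollary 4.2]{Kl}}]\label{klee}
Let $K$ be a weakly closed subset of a Hilbert space. If every point of the space has exactly one nearest point in $K$, then $K$ is convex.
\end{theorem}

\begin{theorem}[\cite{FGGP,FI}]\label{obs}
For each $\tau>0$ there is $C_\tau$ such that every $w^0\in L^2(\Omega)$ can be driven to zero at time $\tau$ by the equation $w_t-\Delta w=h\chi_\omega$, $\partial_\nu w=0$, with $\|h\|_\infty\le C_\tau\|w^0\|$. Equivalently,
\begin{equation}\label{obsineq}
\|e^{\tau\Delta}\psi\|\le C_\tau\int_0^\tau\!\!\int_\omega|e^{s\Delta}\psi|\dd x\dd s\qquad\text{for all }\psi\in L^2(\Omega).
\end{equation}
\end{theorem}

\section{Convexity results}\label{secconvex}
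Until the end of Section \ref{sectime} the state equation is \eqref{model}. For a control $v$ we set
\[
\rho_v(t):=\exp\int_0^ta(m_v(s))\dd s .
\]
Then $w=\rho_vy_v$ solves the Neumann heat equation with source $\rho_vv\chi_\omega$. This transformation can be reversed.

\begin{lemma}\label{lemlift}
Let $w\in W(0,T)$ solve $w_t-\Delta w=h\chi_\omega$, $\partial_\nu w=0$. The equation
\begin{equation}\label{ode}
\rho'=\rho\,a\big(l(w(t))/\rho\big)
\end{equation}
has a unique positive solution on $[0,T]$ with a prescribed positive value at a prescribed time. For any such solution, $w/\rho$ solves \eqref{model} with control $h/\rho$ and initial state $w(0)/\rho(0)$.
\end{lemma}
\begin{proof}
The right side of \eqref{ode} is locally Lipschitz in $\rho>0$ and bounded in modulus by $\|a\|_\infty\rho$. This gives the first claim. The second follows by differentiating $w/\rho$.
\end{proof}

\begin{theorem}\label{thmconvex}
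Let $T>0$.
\begin{enumerate}[(1)]
\item If $a$ is affine on $\M(T,y^0)$, then $\RR(T,y^0)$ is convex.
\item Let $a$ be concave on an interval $I\ni0$, and let $K\subset L^2(\Omega)$ be convex with $0\in K$. Then the initial states that an admissible control can steer into $K$ at time $T$, while keeping the mass in $I$, form a convex set.
\item If $a$ is convex on $\M(T,0)$, then $\RR(T,0)$ is convex.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(y_1,v_1)$ and $(y_2,v_2)$ be admissible trajectories of the kind considered, with masses $m_1,m_2$. Let $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$. Take positive solutions of $\rho_i'=a(m_i)\rho_i$, normalized below, and set
\[
w=\rho_1y_1+\rho_2y_2,\qquad h=\rho_1v_1+\rho_2v_2,\qquad\sigma=\rho_1+\rho_2 .
\]
Then $w_t-\Delta w=h\chi_\omega$ and $\alpha\sigma\le h\le\beta\sigma$. Since $0\in[\alpha,\beta]$, the control $h/\rho$ of Lemma \ref{lemlift} is admissible as soon as $\rho\ge\sigma$. Moreover,
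\[
\frac{\sigma'}{\sigma}=\sum_i\frac{\rho_i}{\sigma}a(m_i),\qquad\frac{l(w)}{\sigma}=\sum_i\frac{\rho_i}{\sigma}m_i .
\]
So $\sigma$ is a solution of \eqref{ode} in case (1), a subsolution in case (2), and a supersolution in case (3).

In case (1), take $\rho_i(T)=\theta_i$ and $\rho=\sigma$. Then $w/\rho$ starts at $y^0$ and ends at $\sum\theta_iy_i(T)$.

In case (2), take $\rho_i(0)=\theta_i$ and $\rho(0)=1$. Comparison gives $\rho\ge\sigma$. The state $w/\rho$ starts at $\sum\theta_iy_i(0)$, and at each time it is a convex combination of $y_1$, $y_2$ and $0$. Hence its mass stays in $I$ and it ends in $K$.

In case (3), take $\rho_i(T)=\theta_i$ and $\rho(T)=1$. Comparison backward in time gives $\rho\ge\sigma$. The state $w/\rho$ starts at $0$ and ends at $\sum\theta_iy_i(T)$.
\end{proof}

\section{Global optimality conditions}\label{secglobal}
\subsection{The adjoint equation}
For \eqref{model}, the equation \eqref{adjgen} reads
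\begin{equation}\label{adj}
-q_t-\Delta q+a(m_u)q+a'(m_u)\eta=0,\qquad\eta(t):=(q(t),y_u(t)).
\end{equation}
Its solutions have the form
\begin{equation}\label{rep}
q=\rho_u\,(p+c),\qquad c(t)=\int_0^t\frac{a'(m_u)\eta}{\rho_u}\dd s,\qquad p_t+\Delta p=0,\quad\partial_\nu p=0 .
\end{equation}

\begin{lemma}\label{lemzero}
An adjoint state that is not identically zero is nonzero almost everywhere in $Q$.
\end{lemma}
\begin{proof}
If $p(T)$ is not constant, then for $t<T$ the function $p(t)=e^{(T-t)\Delta}p(T)$ is real analytic and not constant in the connected set $\Omega$. Its level sets are therefore negligible. If $p(T)$ is constant, then $q$ depends only on $t$ and solves $q'=(a(m_u)+a'(m_u)m_u)q$, so it has no zero.
\end{proof}

The next lemma is the main tool of the paper.

\begin{lemma}\label{lemkey}
Let $u,v\in\U$ and let $q$ be an adjoint state along $u$. Set
\[
r=\frac{\rho_v}{\rho_u},\qquad\BB=a(m_v)-a(m_u)-a'(m_u)(m_v-m_u),\qquad\Lambda(t)=\exp\Big(-\int_0^ta'(m_u)m_u\dd s\Big).
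\]
Then, for $0\le t\le T$,
\begin{equation}\label{key}
r(t)\big(q(t),y_v(t)-y_u(t)\big)=\int_0^tr\Big[\int_\omega q(v-u)\dd x-\eta\,\BB\Big]\dd s,
\end{equation}
and, almost everywhere in $(0,T)$,
\begin{equation}\label{eta}
(\Lambda\eta)'=\Lambda\int_\omega qu\dd x .
\end{equation}
\end{lemma}
\begin{proof}
The difference $z=y_v-y_u$ vanishes at $t=0$ and solves
\[
z_t-\Delta z+a(m_v)z+\big(a(m_v)-a(m_u)\big)y_u=(v-u)\chi_\omega .
\]
Using \eqref{adj} and $l(z)=m_v-m_u$, we find
\[
\frac{\mathrm d}{\mathrm dt}(q,z)=-\big(a(m_v)-a(m_u)\big)(q,z)-\eta\BB+\int_\omega q(v-u)\dd x .
\]
Since $r'=(a(m_v)-a(m_u))r$, this gives \eqref{key}. In the same way, \eqref{model} and \eqref{adj} give $\eta'=a'(m_u)m_u\eta+\int_\omega qu\dd x$, which is \eqref{eta}.
\end{proof}

\subsection{First order sufficient optimality conditions}
For $u\in\U$, let $q$ be the adjoint state with $q(T)=\Phi'(y_u(T))$, and define the first order residual
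\[
\EE(u):=\max_{v\in\U}\int_{\omega_T}q(u-v)=\int_0^Te(t)\dd t,\qquad e(t):=\int_\omega\big(qu-\min\{\alpha q,\beta q\}\big)\dd x\ge0 .
\]
It vanishes exactly when $u$ is stationary.

\begin{theorem}\label{thmglobal}
Assume one of the conditions {\rm(A), (B), (C)} of the introduction. There is a constant $C$, depending only on $a$, $T$ and $\M$, such that
\begin{equation}\label{gap}
J(u)-\min_{\U}J\le C\,\EE(u)\qquad\text{for every }u\in\U .
\end{equation}
In particular, every stationary control is optimal. If $\min_{\U}J>\inf_{L^2(\Omega)}\Phi$, there is exactly one stationary control, and it takes its values in $\{\alpha,\beta\}$ almost everywhere.
\end{theorem}
\begin{proof}
\textbf{Step 1.} We prove \eqref{gap}. Let $v\in\U$. The functions $r^{\pm1}$, $\Lambda^{\pm1}$ and $\BB$ are bounded in terms of $a$, $T$ and $\M$. Since $0$ is an admissible control, $\int_\omega qu\le e$, and \eqref{eta} gives $(\Lambda\eta)'\le\Lambda e$. We claim that
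\begin{equation}\label{signrem}
\eta\BB\le C\EE(u)\quad\text{on }[0,T].
\end{equation}
In case (A), $\BB=0$. In case (B), $\BB\le0$, and convexity gives
\[
\eta(T)=(\Phi'(y_u(T)),y_u(T))\ge\Phi(y_u(T))-\Phi(0)\ge0 .
\]
Integrating backward from $T$ yields $\eta\ge-C\EE(u)$. In case (C), $\BB\ge0$ and $\eta(0)=0$, and integrating forward yields $\eta\le C\EE(u)$. This proves \eqref{signrem}. By convexity of $\Phi$ and \eqref{key},
\begin{equation}\label{incr}
r(T)\big(J(v)-J(u)\big)\ge\int_0^Tr\int_\omega q(v-u)\dd x\dd t-C\EE(u).
\end{equation}
As $\int_\omega q(v-u)\ge-e$, we obtain \eqref{gap}.

\noindent\textbf{Step 2.} We prove uniqueness. Let $u$ be stationary and $\min J>\inf\Phi$. Then $y_u(T)$ does not minimize $\Phi$, so $q(T)\ne0$. By Lemma \ref{lemzero} and \eqref{sign}, $u\in\{\alpha,\beta\}$ almost everywhere. The right side of \eqref{incr} now equals $\int_{\omega_T}r|q||v-u|$, which is positive for $v\ne u$. So $u$ is the only optimal control, and therefore the only stationary one.
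\end{proof}

\subsection{The distributed tracking functional}
Let $y_d\in L^2(Q)$ and $\mu\ge0$. The functional considered in \cite{KDM} is
\[
J_\mu(v)=\int_0^TL_v(t)\dd t,\qquad L_v(t)=\frac12\|y_v(t)-y_d(t)\|^2+\frac\mu2\|v(t)\|^2_{L^2(\omega)} .
\]
Its first order conditions state that $(q+\mu u)(v-u)\ge0$ almost everywhere for all $v\in\U$, where $q$ solves \eqref{adj} with right side $y_u-y_d$ and $q(T)=0$.

\begin{proposition}\label{propdist}
Let $a$ be affine on $\M$, and let $u$ satisfy the first order conditions for $J_\mu$. Then
\[
J_\mu(u)\le\exp\big(T(\max_\M a-\min_\M a)\big)\min_{\U}J_\mu .
\]
\end{proposition}
\begin{proof}
Let $v\in\U$ and $z=y_v-y_u$. The source adds the term $-(y_u-y_d,z)$ to the bracket in \eqref{key}. Since $\BB=0$ and $q(T)=0$, we get $\int_0^Tr\,(y_u-y_d,z)\dd t=\int_{\omega_T}rq(v-u)$. Hence
\[
\int_0^Tr\,(L_v-L_u)\dd t\ge\int_{\omega_T}r\,(q+\mu u)(v-u)\ge0 .
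\]
Thus $J_\mu(u)\min r\le J_\mu(v)\max r$, and we conclude from $|(\log r)'|\le\max_\M a-\min_\M a$.
\end{proof}

\section{Resolution of the minimal time problem}\label{sectime}
In this section $a\ge a_0>0$ and $\alpha<0<\beta$. Let $T^*=T^*(y^0)$ be the infimum of the times $T$ at which $y_v(T)=0$ for some admissible $v$. A control is \emph{time optimal} if it is admissible on $(0,T^*)$ and $y_v(T^*)=0$. Controls are extended by zero to later times when needed.

\begin{lemma}\label{lemtime}
The function $T^*$ is continuous on $L^2(\Omega)$ and bounded on bounded sets. If $y^0\ne0$, then $T^*(y^0)>0$ and a time optimal control exists.
\end{lemma}
\begin{proof}
Fix $\tau>0$. If $\|y^0\|$ is small, Theorem \ref{obs} gives a null control $h$ for the heat equation on $(0,\tau)$ with values in $[\alpha,\beta]$. Apply Lemma \ref{lemlift} with $\rho(0)=1$. Since $\rho\ge1$, the control $h/\rho$ is admissible and drives \eqref{model} to zero. So $T^*\le\tau$ near the origin.

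The uncontrolled solution satisfies $\|y(t)\|\le e^{-a_0t}\|y^0\|$, hence $T^*$ is bounded on bounded sets. Positivity, attainment and lower semicontinuity follow from Lemma \ref{lemstate} and the compactness of $\U$. Finally, a time optimal control for $y^0$ brings nearby initial states close to zero, from where they reach zero within time $\tau$. This gives upper semicontinuity.
\end{proof}

As in the linear theory \cite{WXZ}, the adjoint state need not have a value at the final time.

\begin{definition}
Let $u$ be admissible with $y_u(T)=0$. The pair $(T,u)$ is \emph{extremal} if there is a function $q$ that is an adjoint state along $u$ on every interval $[0,T']$ with $T'<T$, satisfies \eqref{sign}, and has $\eta(t)=(q(t),y_u(t))>0$ for $0\le t<T$.
\end{definition}

\begin{theorem}\label{thmtime}
Let $a\ge a_0>0$, $\alpha<0<\beta$ and $y^0\ne0$. Assume that $a$ is concave on $\bigcup_{T>0}\M(T,y^0)$. Then there is exactly one time optimal control $u$. It takes its values in $\{\alpha,\beta\}$ almost everywhere, and $(T^*,u)$ is the one and only extremal pair.
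\end{theorem}
\begin{proof}
\textbf{Step 1.} We construct a time optimal extremal. Take $T_k<T^*$ with $T_k\to T^*$, and let $u_k$ minimize $\frac12\|y_v(T_k)\|^2$. Denote the associated quantities by the index $k$. We have $y_k(T_k)\ne0$, and comparison with a time optimal control gives $y_k(T_k)\to0$. Hence a subsequence of $(u_k)$ converges to a time optimal control $u$.

Let $q_k$ be the adjoint state with $q_k(T_k)=y_k(T_k)$. Then $\eta_k(T_k)>0$, and \eqref{sign} and \eqref{eta} give
\begin{equation}\label{decr}
(\Lambda_k\eta_k)'\le-\min\{-\alpha,\beta\}\,\Lambda_k\int_\omega|q_k|\dd x .
\end{equation}
So $\eta_k>0$. We multiply $q_k$ by a positive constant to get $\eta_k(0)=1$. Then \eqref{decr} implies
\[
0<\eta_k\le C,\qquad\int_0^{T_k}\!\!\int_\omega|q_k|\dd x\dd t\le C .
\]
In the representation \eqref{rep}, the functions $c_k$ are therefore uniformly Lipschitz, and $p_k$ is bounded in $L^1((0,T_k)\times\omega)$. By \eqref{obsineq}, $p_k(t)$ is bounded in $L^2(\Omega)$ as $k\to\infty$, for each $t<T^*$. The heat semigroup is compact. So, along a diagonal subsequence, $p_k$ and $c_k$ converge uniformly on compact subintervals of $[0,T^*)$.

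The limit $q=\rho_u(p+c)$ is an adjoint state along $u$ on each of these subintervals, and the variational inequality passes to the limit there. Thus \eqref{sign} holds, $\eta(0)=1$ and $\eta\ge0$. Also, $c$ is bounded and
\begin{equation}\label{pL1}
p\in L^1((0,T^*)\times\omega).
\end{equation}
By Lemma \ref{lemzero}, $q\ne0$ almost everywhere, so $u\in\{\alpha,\beta\}$. By \eqref{eta}, the nonnegative function $\Lambda\eta$ is strictly decreasing. Hence $\eta>0$ on $[0,T^*)$, and $(T^*,u)$ is extremal.

\noindent\textbf{Step 2.} We prove uniqueness. Let $v$ be any time optimal control and $w=\rho_vy_v$. For $0<\varepsilon<t<T^*$, test the heat equation for $w$ on $(t,T^*)$ with $p(\cdot-\varepsilon)$. Since $w(T^*)=0$,
\[
|(p(t-\varepsilon),w(t))|\le C\int_{t-\varepsilon}^{T^*}\!\!\int_\omega|p|\dd x\dd s .
\]
Let $\varepsilon\to0$ and then $t\to T^*$. By \eqref{pL1}, $(p(t),y_v(t))\to0$. As $c(t)m_v(t)\to0$ too, we get $(q(t),y_v(t))\to0$. This applies in particular to $v=u$.

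Concavity gives $\eta\BB\le0$, so \eqref{key} yields
\[
\int_0^t\!\!\int_\omega r\,|q||v-u|\dd x\dd s\le r(t)\big(q(t),y_v(t)-y_u(t)\big)\longrightarrow0\qquad\text{as }t\to T^* .
\]
Therefore $v=u$.

\noindent\textbf{Step 3.} We show that every extremal pair $(\tilde T,\tilde u)$ is time optimal. Let $\tilde q,\tilde\eta$ be as in the definition, and suppose that $\tilde T>T^*$. Apply \eqref{key} along $\tilde u$, with comparison control $u$, at $t=T^*$. The right side is nonnegative by \eqref{sign} and concavity. The left side is $-r(T^*)\tilde\eta(T^*)<0$, a contradiction. So $\tilde T=T^*$, and $\tilde u=u$ by Step 2.
\end{proof}

Concavity cannot be dropped, even for the increasing rates considered in \cite{KDM}.

\begin{proposition}\label{proptwo}
Let $\Omega=(-\pi/2,\pi/2)$, $\omega=-\omega$ and $\alpha=-\beta$. Let $a$ be nondecreasing and equal to $a_0>0$ on $(-\infty,m_1]$, where $m_1>0$. Assume that $a_0<a(m_2)\le\beta|\omega|/m_2$ for some $m_2>m_1$. Then, for some $s>0$, the initial state $s\sin x$ has at least two time optimal controls.
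\end{proposition}
\begin{proof}
Let $T^*(s)$ be the minimal time for $y^0=s\sin x$, and let $T_0(s)$ be the minimal time for the constant rate $a_0$. The time optimal control of the latter problem is unique by Theorem \ref{thmtime}, hence odd in $x$. Its trajectory has zero mass, so it also solves \eqref{model}. Therefore $T^*\le T_0$.

If $T^*(s)<T_0(s)$, the mass of every time optimal trajectory must exceed $m_1$ at some time. By \eqref{mass} this is impossible for small $s$, because $T^*(s)\to0$.

Projecting the linear equation on $\sin x$ gives $T_0(s)\ge(1+a_0)^{-1}\log s-C$. On the other hand, under the constant control $a(m_2)m_2/|\omega|$, the mass tends exponentially to $m_2$, independently of $s$. Hence $\|y(t)\|\le Cse^{-(1+a(m_2))t}+C$, and Lemma \ref{lemtime} gives $T^*(s)\le(1+a(m_2))^{-1}\log s+C$ for $s\ge1$. So $T^*<T_0$ for large $s$.

The open set $\{s>0:T^*(s)<T_0(s)\}$ thus has an infimum $s_*\in(0,\infty)$, and $T^*(s_*)=T_0(s_*)$. At $s_*$ there is a time optimal trajectory of zero mass. Letting $s\to s_*$ within the open set gives, by compactness, another one whose mass reaches $m_1$.
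\end{proof}

\section{Necessity of the assumptions}\label{secnec}
\subsection{Zero initial state}
\begin{theorem}\label{thmzero}
Consider \eqref{model} with $y^0=0$ and a fixed $T>0$. The following are equivalent.
\begin{enumerate}[(1)]
\item The function $a$ is convex on $\M(T,0)$.
\item For every terminal cost, every stationary control is optimal.
\item The set $\RR=\RR(T,0)$ is convex.
\item For every $y_d\in L^2(\Omega)$, all minimizers of $\|y_v(T)-y_d\|$ have the same final state.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thmglobal} shows that (1) implies (2), and Theorem \ref{klee} shows that (3) and (4) are equivalent.

Assume (2), and let $y_d$ lie in the convex hull of $\RR$. Let $u$ minimize $\|y_v(T)-y_d\|$ and set $\psi=y_u(T)-y_d$. Then $u$ is stationary, hence optimal, for the cost $(\psi,\cdot)$. This gives $(\psi,y_d-y_u(T))\ge0$, that is, $\psi=0$. So (3) holds.

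Assume (3). Comparison in \eqref{mass} with the constant controls gives $\M=[m_\alpha(T),m_\beta(T)]=l(\RR)$. Let $\phi$ be a Neumann eigenfunction of $-\Delta$ with eigenvalue $\lambda>0$. By analyticity it does not vanish identically on $\omega$. After multiplying it by a nonzero constant, we may assume that $|\int_\omega\phi w|\le1$ whenever $\alpha\le w\le\beta$, and that $\int_\omega\phi w_\phi=1$ for one such $w_\phi$. By (3), the function
\[
H_\lambda(s):=\max\{(\phi,y):y\in\RR,\ l(y)=s\}
\]
is concave on $\M$.

Fix $s$ in the interior of $\M$. If $m_v(T)=s$, then
\[
(\phi,y_v(T))=\int_0^Te^{-\lambda\tau}k_v(\tau)\int_\omega\phi\,v(T-\tau)\dd x\dd\tau,\qquad
k_v(\tau)=\frac{\rho_v(T-\tau)}{\rho_v(T)}=1-a(s)\tau+O(\tau^2).
\]
The remainder is uniform in $v$, since the masses are uniformly Lipschitz. As $k_v>0$, we obtain
\[
H_\lambda(s)\le\lambda^{-1}-a(s)\lambda^{-2}+O(\lambda^{-3}).
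\]
For the reverse bound, let $v$ equal a constant in $[\alpha,\beta]$ on $(0,T-\delta)$ and $w_\phi$ on $(T-\delta,T)$. The constants $\alpha$ and $\beta$ give final masses within $C\delta$ of the two endpoints of $\M$. So, for a small $\delta$ independent of $\phi$, some constant gives $m_v(T)=s$. This control attains the upper bound up to $O(\lambda^{-3})$.

Therefore the convex functions $\lambda-\lambda^2H_\lambda$ converge to $a$ in the interior of $\M$ as $\lambda\to\infty$. This proves (1).
\end{proof}

In the next two subsections, $C$, $c_*$ and the constants implicit in $O(\cdot)$ and $\asymp$ are positive and independent of the small time $T$ and of the controls. They may change from line to line. We shall use the reflection
\begin{equation}\label{refl}
(y,v,\psi)\mapsto(-y,-v,-\psi),\qquad f(y,m)\mapsto-f(-y,-m),\qquad[\alpha,\beta]\mapsto[-\beta,-\alpha],
\end{equation}
which preserves the form of the problem and the value $(\psi,y(T))$. After a translation, we also fix $r_0>0$ such that $\omega$ contains the closure of the ball $B_{2r_0}$ centred at the origin.

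\subsection{Curvature of the mortality rate}
\begin{proposition}\label{propcurv}
Let $a\in C^\infty(\R)$ be bounded, with $a'(\bar m)a''(\bar m)\ne0$. For every sufficiently small $T$ there are smooth functions $y^0,\psi_1,\psi_2$ with $l(y^0)=\bar m$ such that, for \eqref{model}:
\begin{enumerate}[(1)]
\item the cost $(\psi_1,\cdot)$ has a strict $L^1$-local minimizer that is not optimal;
\item the cost $(\psi_2,\cdot)$ has at least two optimal controls, and $\RR(T,y^0)$ is not convex;
\item $a''(\bar m)\,(\psi_i,y_v(T))>0$ for all $v\in\U$ and $i=1,2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The reflection \eqref{refl} changes the sign of $a'$ and keeps that of $a''$. So we may assume $a'(\bar m)a''(\bar m)>0$. Let $u\equiv\alpha$. The functions $m=m_u$ and $\rho=\rho_u$ are smooth, and they depend on $y^0$ only through $\bar m$.

\noindent\textbf{Step 1.} We construct an adjoint state that is almost nonnegative and almost zero on a sphere. For a continuous function $k$, consider the linear system
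\begin{equation}\label{sys}
c'=\frac{a'(m)}{\rho}\,\eta,\qquad\eta'=a'(m)m\,\eta+\alpha\rho\,(k+|\omega|c),\qquad c(0)=0,\quad\eta(0)=\frac2{a'(\bar m)} .
\end{equation}
Let $\bar c$ be the first component of its solution for $k\equiv1$. It is smooth and $\bar c'(0)=2$.

Let $S=\{|x|=r_0\}$ and $d(x)=|x|-r_0$. Define radial functions on $\R^n\setminus\{0\}$ by $h_0=1$ and, for $j\ge1$, by the radial differential equation $\Delta h_j=h_{j-1}$ with $h_j=0$ and $\nabla h_j=0$ on $S$. Then $h_j=d^{2j}/(2j)!+O(|d|^{2j+1})$, and so
\[
\sum_{j=1}^5(-1)^{j-1}\bar c^{(j)}(0)\,h_j=d^2+O(|d|^3).
\]
Choose $P_0\in C^\infty(\overline\Omega)$ equal to this function near $S$, positive off $S$, constant outside $B_{2r_0}$, and with $\int_\omega P_0=1$. Set
\[
P(t)=\sum_{j=0}^5\frac{(-t)^j}{j!}\Delta^jP_0 .
\]
Then $P_t+\Delta P=O(t^5)$, $\partial_\nu P=0$ and $\int_\omega P(t)=1$. On $S$ we have $P+\bar c=O(t^6)$ and $\nabla P=0$. For small $t$, the second radial derivative of $P$ is positive in a fixed neighbourhood of $S$, and $P+\bar c>0$ outside it. Hence $-CT^6\le P+\bar c\le C(d^2+T^6)$ in $Q$.

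Let $p(t)=e^{(T-t)\Delta}P(T)$. The maximum principle gives $p-P=O(T^6)$. Let $(c,\eta)$ solve \eqref{sys} with $k(t)=\int_\omega p(t)=1+O(T^6)$, so that $c-\bar c=O(T^6)$. Then $q=\rho(p+c)$ satisfies
\begin{equation}\label{qsphere}
-CT^6\le q\le C(d^2+T^6)\quad\text{in }Q,
\end{equation}
and $-q_t-\Delta q+a(m)q+a'(m)\eta=0$. Since $p(0)$ is not constant, there is a linear combination $y^0$ of $1$ and $p(0)$ with $l(y^0)=\bar m$ and $(q(0),y^0)=\eta(0)$. For this initial state,
\[
\frac{\mathrm d}{\mathrm dt}(q,y_u)=a'(m)m\,\eta+\alpha\int_\omega q\dd x=\eta' .
\]
Thus $\eta=(q,y_u)$, and $q$ is an adjoint state along $u$.

\noindent\textbf{Step 2.} We estimate the increments. Set
\[
\ell(v)=(q(T),y_v(T)-y_u(T)),\qquad\zeta(v)=m_v(T)-m_u(T),\qquad D_v(t)=\int_0^t\!\!\int_\omega(v-\alpha).
\]
By \eqref{mass}, $m_v(t)-m_u(t)\asymp D_v(t)$. In particular $\zeta(v)\asymp\|v-u\|_{L^1(\omega_T)}$. All masses equal $\bar m+O(T)$, and $\eta=2/a'(\bar m)+O(T)$. Hence $\eta\BB\asymp D_v(t)^2$, while $r\asymp1$. From \eqref{key} and \eqref{qsphere} we obtain
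\begin{equation}\label{ratio}
-\ell(v)\le C\big(T^6+T\zeta(v)\big)\zeta(v)\qquad\text{for all }v\in\U .
\end{equation}
Now let $v=\beta$ where $|d|<T^3$ and $v=\alpha$ elsewhere. Then $D_v(t)\asymp T^3t$, so $\zeta(v)\asymp T^4$. The same two formulas give $\ell(v)\le CT^{10}-c_*T^9$. Together with \eqref{ratio} and $\zeta\le CT$, this shows that
\[
c_*T^5\le\theta:=\sup_{v\ne u}\frac{-\ell(v)}{\zeta(v)}\le CT^2 .
\]

\noindent\textbf{Step 3.} We conclude. Fix $T$ small. By \eqref{ratio} there is $\varepsilon>0$ such that
\begin{equation}\label{isol}
\ell(v)+\tfrac12\theta\,\zeta(v)>0\qquad\text{whenever }0<\zeta(v)<\varepsilon .
\end{equation}
So the supremum $\theta$ is attained at a point $v_*$ of the compact set $\{\zeta\ge\varepsilon\}$. Take $\psi_1=q(T)+\theta/2$ and $\psi_2=q(T)+\theta$. Up to additive constants, the corresponding costs are $\ell+\frac12\theta\zeta$ and $\ell+\theta\zeta$.

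The first is negative at $v_*$, and \eqref{isol} gives (1). The second is nonnegative and vanishes at $u$ and $v_*$. By \eqref{isol}, the points of the open segment from $y_u(T)$ to $y_{v_*}(T)$ that are close to $y_u(T)$ are not reachable. This gives (2). Finally, $\ell(v)=O(T)$ by \eqref{key}, so
\[
(\psi_i,y_v(T))=\eta(T)+\ell(v)+O(\theta)=2/a'(\bar m)+O(T),
\]
which gives (3).
\end{proof}

\subsection{Dependence on the local density}
\begin{proposition}\label{proplocal}
Consider \eqref{general}, and assume that $\kappa:=f_{yy}(\bar y,\bar m)\ne0$. For every sufficiently small $T$ there are smooth functions $y^0,\psi_1,\psi_2$ with $\M(T,y^0)\subset[\bar m-CT,\bar m+CT]$ such that:
\begin{enumerate}[(1)]
\item the cost $(\psi_1,\cdot)$ has a stationary control that is not optimal;
\item the cost $(\psi_2,\cdot)$ has at least two optimal controls;
\item $(\psi_i,y_v(T))>0$ for all $v\in\U$ and $i=1,2$.
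\end{enumerate}
\end{proposition}

The idea is to assign to each control $u$, continuously, a linear cost whose adjoint state is very small on a small cylinder. When $u$ is changed on that cylinder, the quadratic term of the increment dominates the linear one, and $u$ turns out not to be optimal. Two fixed point theorems then give (1) and (2).

\begin{proof}
By \eqref{refl} we may assume $\kappa>0$. We use the notation of Lemma \ref{lemheat}, with $N=n+2$ and $\sigma$ defined by
\[
\sigma^{N+1}=T^{1/2}.
\]
For a function $G(s,X)$ we write $\widehat G(t,x)=G(t/T,x/\sqrt T)$. Likewise, $\widehat E_\sigma$ is the cylinder $E_\sigma$ in the variables $(t,x)$. Fix $\varphi\in C_c^\infty(B_{2r_0})$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_{r_0}$. If $G$ has Gaussian decay, then $\widehat G$ and $\nabla\widehat G$ are $O(T^k)$ outside $B_{r_0}$ for every $k$, uniformly and in $L^1$. We call such terms negligible.

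\noindent\textbf{Step 1.} We choose the initial state. Let $y^1\in C^\infty(\overline\Omega)$ be equal to $\bar y$ on $B_{2r_0}$ and near $\partial\Omega$, with $l(y^1)=\bar m$. Set
\[
y^0(x)=y^1(x)+T\,Y(x/\sqrt T),\qquad Y\in C_c^\infty(\R^n).
\]
For small $T$ we have $\|y^0\|_\infty\le\|y^1\|_\infty+1$. Duhamel's formula gives
\begin{equation}\label{duh}
\|y_v(t)-y^1-e^{t\Delta}(y^0-y^1)\|_\infty\le C_1T\qquad(v\in\U,\ 0\le t\le T),
\end{equation}
with $C_1$ independent of $Y$. Since $F(0,\cdot)\not\equiv0$, we can fix $Y$ so that
\begin{equation}\label{Y}
\int_{\R^n}F(0,X)Y(X)\dd X\ge C_1\|F(1,\cdot)\|_{L^1(\R^n)}+1 .
\end{equation}
By \eqref{duh}, $m_v=\bar m+O(T)$, and $y_v=\bar y+O(T)$ on $(0,T)\times B_{2r_0}$.

\noindent\textbf{Step 2.} We assign a cost to each $u\in\U$. Let $V=f_y(y_u,m_u)$ and $W=f_m(y_u,m_u)$. These functions are uniformly bounded. On $(0,T)\times B_{2r_0}$ they equal $\bar V+O(T)$ and $\bar W+O(T)$, where $\bar V=f_y(\bar y,\bar m)$ and $\bar W=f_m(\bar y,\bar m)$. Define $b$ by
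\[
\widehat b=T^{-1}(V-\bar V)\ \text{ on }\big((0,T)\times B_{2r_0}\big)\setminus\widehat E_{2\sigma},\qquad\widehat b=0\ \text{ elsewhere}.
\]
Then $\|b\|_\infty\le C$. Let $R$ and $\Theta(u)=(\Theta_\gamma)_{|\gamma|\le N}$ be given by Lemma \ref{lemheat}(2). The map $\Theta$ takes its values in a closed Euclidean ball $\mathcal K$ independent of $T$. It is continuous on $\U$, by Lemma \ref{lemstate} and dominated convergence. For $\theta\in\mathcal K$ set
\[
\psi_\theta=\varphi\Big(\widehat F-T^2\sum_{|\gamma|\le N}\theta_\gamma\widehat F_\gamma\Big)(T,\cdot).
\]
We have $\|\psi_\theta-\varphi\widehat F(T)\|_{L^1}\le CT^{2+n/2}$. Since $F$ has zero mean, $(\varphi\widehat F(T),y^1)$ is negligible. By the maximum principle, so is $e^{T\Delta}(\varphi\widehat F(T))-\varphi\widehat F(0)$. Hence \eqref{duh} and \eqref{Y} give
\begin{equation}\label{pos}
(\psi_\theta,y_v(T))\ge T^{1+n/2}(1-CT)>0\qquad(\theta\in\mathcal K,\ v\in\U).
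\end{equation}

\noindent\textbf{Step 3.} We estimate the adjoint state $q=q_u$ along $u$ with $q(T)=\psi_{\Theta(u)}$. Let $G=R-\sum\Theta_\gamma F_\gamma$, so that $G_s+\Delta G=bF$, and put
\[
\tilde q=e^{\bar V(t-T)}\varphi\,(\widehat F+T^2\widehat G).
\]
Then $\tilde q(T)=q(T)$ and, up to negligible terms,
\[
-\tilde q_t-\Delta\tilde q+V\tilde q=e^{\bar V(t-T)}\varphi\Big[(V-\bar V-T\widehat b)\widehat F+T^2(V-\bar V)\widehat G\Big].
\]
The right side is $O(T^3)$. Indeed, its first part is supported in $\widehat E_{2\sigma}$, where $|\widehat F|\le C\sigma^{6(N+1)}=CT^3$. The zero mean of $F$ and the bound on $W-\bar W$ give $(W,\tilde q)=O(T^{1+n/2})$. So $\tilde q$ solves \eqref{adjgen} up to a source that is $O(T^{3/2})$ uniformly in $Q$. Duhamel's formula and Gronwall's inequality yield $\|q-\tilde q\|_\infty\le CT^{5/2}$. Since $|G|\le C\sigma^{N+1}=CT^{1/2}$ on $E_\sigma$, we conclude that
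\begin{equation}\label{qflat}
|q|\le CT^{5/2}\ \text{ on }\widehat E_\sigma,\qquad q\,f_{yy}(y_u,m_u)=\kappa\varphi\widehat F+O(T)\ \text{ on }Q .
\end{equation}

\noindent\textbf{Step 4.} We show that $u$ is not optimal for the cost $(\psi_{\Theta(u)},\cdot)$. Let $v=u$ outside $\widehat E_\sigma$. On $\widehat E_\sigma$, let $v$ be whichever of the constants $\alpha,\beta$ is farther from $u$ in $L^1(\widehat E_\sigma)$. Then $v-u$ has constant sign and
\[
D:=\|v-u\|_{L^1(\omega_T)}\asymp T^{N/2}\sigma^N\le T^{3/2}.
\]
Let $z=y_v-y_u$ and $\zeta=l(z)$. Let $z_0$ solve the heat equation in $\R^n$ with source $v-u$ and zero initial value. We have $|z_t-\Delta z-(v-u)\chi_\omega|\le C(|z|+|\zeta|)$, and $z_0/D$ and $\nabla z_0/D$ are negligible outside $B_{r_0}$. Duhamel's formula gives
\begin{equation}\label{z}
\|z\|_\infty+\|z_0\|_\infty\le CT,\qquad\|z(t)\|_{L^1}+\|z_0(t)\|_{L^1}\le CD,\qquad\|z(t)-\varphi z_0(t)\|_{L^1}\le CTD .
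\end{equation}
By Taylor's formula,
\[
f(y_v,m_v)-f(y_u,m_u)=Vz+W\zeta+\tfrac12f_{yy}(y_u,m_u)z^2+O\big(|z|^3+|z||\zeta|+\zeta^2\big).
\]
Test the equation of $z$ with $q$. Using \eqref{adjgen}, \eqref{qflat} and \eqref{z}, we find
\begin{align*}
(q(T),z(T))&=\int_{\widehat E_\sigma}q(v-u)-\frac12\int_Qq\,f_{yy}(y_u,m_u)z^2+O(T^3D+TD^2)\\
&=-\frac\kappa2\int_0^T\!\!\int_{\R^n}\widehat Fz_0^2\dd x\dd t+O(T^{5/2}D).
\end{align*}
Define $h$ by $\widehat h=T^{N/2}D^{-1}|v-u|$. It satisfies the hypotheses of Lemma \ref{lemheat}(3), and $z_0=\pm DT^{-n/2}\widehat Z$. The last integral is therefore at least $c_*D^2T^{1-n/2}$. As $DT^{1-n/2}\asymp T^2\sigma^N=T^{5/2}/\sigma$, we arrive at
\[
(\psi_{\Theta(u)},y_v(T)-y_u(T))\le T^{5/2}D\,(C-c_*/\sigma)<0
\]
for small $T$, uniformly in $u$.

\noindent\textbf{Step 5.} We apply the fixed point theorems. The map $u\mapsto q_u$ is continuous from $\U$ to $L^2(Q)$, because $V$ and $W$ are uniformly bounded and depend continuously on $u$ in $L^2(Q)$. So the map that sends $u$ to the set of minimizers of $v\mapsto\int_{\omega_T}q_uv$ on $\U$ has closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem \cite{Gl}, it has a fixed point $u$ in the compact convex set $\U$. This control is stationary for $\psi_1:=\psi_{\Theta(u)}$, and it is not optimal by Step 4.

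Suppose that, for every $\theta\in\mathcal K$, the cost $(\psi_\theta,\cdot)$ has only one optimal control $u_\theta$. By compactness, $\theta\mapsto u_\theta$ is continuous. Brouwer's theorem gives $\theta\in\mathcal K$ with $\theta=\Theta(u_\theta)$, which contradicts Step 4. This proves (2). Statement (3) is \eqref{pos}.
\end{proof}

\subsection{Classification of the mortality rates}
Consider the following two properties of problem \eqref{opt}:
\begin{itemize}
\item[(S)] every stationary control is optimal;
\item[(U)] if $\min_{\U}J>\inf_{L^2(\Omega)}\Phi$, the optimal control is unique.
\end{itemize}
Given a nonempty open interval $I$, we call $(T,y^0)$ \emph{$I$-data} if $T>0$, $y^0\in L^\infty(\Omega)$ and $\M(T,y^0)\subset I$.

\begin{theorem}\label{thmclass}
Fix $\Omega,\omega,\alpha,\beta$ as in the introduction, and a nonempty open interval $I$. Let the state equation be \eqref{general}, with $0\le g\in C^\infty(\R^2)$.
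\begin{enumerate}[(1)]
\item The following are equivalent:
\begin{itemize}
\item {\rm(S)} holds for all $I$-data and all terminal costs;
\item {\rm(U)} holds for all $I$-data and all terminal costs;
\item $g(y,m)=b_0+b_1m$ on $\R\times I$ for some constants $b_0,b_1$.
\end{itemize}
\item The following are equivalent:
\begin{itemize}
\item {\rm(S)} holds for all $I$-data and all suppression costs;
\item {\rm(U)} holds for all $I$-data and all suppression costs;
\item $g(y,m)=a(m)$ on $\R\times I$ for some concave function $a$ on $I$.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $g$ has one of the stated forms. For given $I$-data, extend $g(0,\cdot)$ from the compact interval $\M$ to a bounded smooth function $a$. The trajectories of \eqref{general} are then those of \eqref{model}, and Theorem \ref{thmglobal} gives (S) and (U).

For the converses, note the following. If $(\psi,y_v(T))>0$ for all $v\in\U$, then the suppression cost $\frac12(\psi,\cdot)^2$ has the same stationary and optimal controls as $(\psi,\cdot)$, and its optimal value is positive.

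Assume that (S), or (U), holds for all $I$-data and all suppression costs. Proposition \ref{proplocal} shows that $f_{yy}=0$ on $\R\times I$. Since $f(0,m)=0$, this means that $g(y,m)=a(m)$ there.

Suppose that $a''(\bar m)\ne0$ for some $\bar m\in I$. After moving $\bar m$ slightly, we may also assume $a'(\bar m)\ne0$. Apply Proposition \ref{propcurv} to a bounded smooth function that equals $a$ near $\bar m$. By \eqref{mass}, for small $T$ its data are $I$-data and its trajectories solve \eqref{general}. If $a''(\bar m)>0$, we obtain suppression costs violating (S) and (U). So $a$ is concave, which proves (2). If $a''(\bar m)<0$, we obtain nonzero linear costs violating (S) and (U). So, under the hypothesis for all terminal costs, $a''=0$ on $I$. This proves (1).
\end{proof}

\begin{remark}
In part (1) it is enough to assume (S) for the tracking costs $\frac12\|y-y_d\|^2$. Indeed, if $u$ is stationary but not optimal for $(\psi,\cdot)$, the same is true for the target $y_d=y_u(T)-s\psi$ with $s$ large. Note also that Proposition \ref{proplocal} covers purely local equations, such as $y_t-\Delta y+y^3=v\chi_\omega$. For this equation both (S) and (U) fail, for suitable data, on every sufficiently short time interval.
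\end{remark}

\section{Concluding remarks}\label{secconc}
For terminal costs, the nonlocal character of \eqref{model} is an advantage. Among the smooth nonnegative rates $g(y,l(y))$, the nonlocal logistic law is the only nonconstant one for which, as in the linear theory, the first order conditions always characterize the global solutions. Concave laws keep this property for suppression costs and for the minimal time problem, and convex laws keep it when the population is built up from zero.

Three limitations should be noted. For the distributed functional of \cite{KDM} we proved only the approximate optimality of Proposition \ref{propdist}. For the minimal time problem, Proposition \ref{proptwo} shows that concavity cannot be omitted, but we do not claim that it is necessary for uniqueness. Finally, as in \cite{KDM}, no sign condition is imposed on the state. The construction in Theorem \ref{thmconvex} preserves nonnegativity, but the classification under the constraint $y\ge0$ is left open.

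\appendix
\section{A lemma on the heat equation in the whole space}
Let $N=n+2$ and $\Pi=[0,1]\times\R^n$. For $\xi=(s,X)$ put $|\xi|_p=\max\{|s|^{1/2},|X|\}$, and let $E_\sigma=\{\xi\in\Pi:|\xi|_p\le\sigma\}$. Let $\Gamma$ be the heat kernel of $\R^n$, extended by zero to $s\le0$. It is smooth away from the origin, and
\begin{equation}\label{kernel}
|\partial_s^j\partial_X^\gamma\Gamma(\xi)|\le C_{j,\gamma}|\xi|_p^{-n-2j-|\gamma|}.
\end{equation}
We say that $G$ has \emph{Gaussian decay} if $|G|+|\nabla G|\le Ce^{-|X|^2/C}$ on $\Pi$.

\begin{lemma}\label{lemheat}
There are smooth solutions $F$ and $F_\gamma$, $|\gamma|\le N$, of $G_s+\Delta G=0$ on $\Pi$, with Gaussian decay, such that the following hold.
\begin{enumerate}[(1)]
\item $\int_{\R^n}F(s,X)\dd X=0$ for all $s$, $F(0,\cdot)\not\equiv0$, and $|F(\xi)|\le C|\xi|_p^{6(N+1)}$.
\item Let $0<\sigma\le1/2$, and let $b$ vanish on $E_{2\sigma}$, with $\|b\|_{L^\infty(\Pi)}\le A$. Set
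\[
R(\xi)=-\int_\Pi\Gamma(\xi'-\xi)\,b(\xi')F(\xi')\dd\xi',\qquad\Theta_\gamma=\partial_X^\gamma R(0,0).
\]
Then $R_s+\Delta R=bF$, $R(1,\cdot)=0$, and $R$ has Gaussian decay. Each $\Theta_\gamma$ is the integral of $b$ against a fixed function of $L^1(\Pi)$, and
\[
\Big|R-\sum_{|\gamma|\le N}\Theta_\gamma F_\gamma\Big|\le C\sigma^{N+1}\quad\text{on }E_\sigma .
\]
All constants depend only on $n$ and $A$.
\item Let $h$ be supported in $E_\sigma$, with $0\le h\le A\sigma^{-N}$ and $\int_\Pi h=1$. Let $Z=\Gamma*h$ be the solution of $Z_s-\Delta Z=h$, $Z(0,\cdot)=0$. Then $\int_\Pi FZ^2\ge c_0$ for $\sigma\le\sigma_0$, where $c_0,\sigma_0>0$ depend only on $n$ and $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1.} We construct the functions and prove (1). Let $k=3(N+1)$. For $j\ge1$, the function $\partial_s^j[\Gamma(2-s,X)]$ is a radial solution with zero mean. At $X=0$ it is a nonzero multiple of $(2-s)^{-n/2-j}$. Expanding $s^k$ in powers of $2-s$, we find a linear combination $F$ of these functions, with $1\le j\le k+1$, such that
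\[
F(s,0)=s^k(2-s)^{-n/2-k-1}.
\]
The equation gives $\Delta^jF(0,0)=0$ for $j<k$ and $\Delta^kF(0,0)\ne0$. As $F(0,\cdot)$ is a power series in $|X|^2$, it vanishes to order exactly $2k$ at the origin. Using the equation again, $\partial_s^j\partial_X^\gamma F(0,0)=0$ for $2j+|\gamma|<2k$. Taylor's formula gives (1).

At $s=0$, the solutions $\partial_X^\gamma\Gamma(2-s,X)$ with $|\gamma|\le N$ span the products of $\Gamma(2,X)$ with the polynomials of degree at most $N$. So there are linear combinations $F_\gamma$ of them with $\partial_X^{\gamma'}F_\gamma(0,0)=\delta_{\gamma\gamma'}$ for $|\gamma'|\le N$.

\noindent\textbf{Step 2.} We prove (2). The equation and the Gaussian decay follow from the usual Gaussian bounds for $\Gamma$ and $\nabla\Gamma$. If $\xi\in E_\sigma$ and $\xi'\in\Pi\setminus E_{2\sigma}$, then $|\xi'-\xi|_p\ge\frac12|\xi'|_p$. By (1), the function $|\xi'|_p^{-i}F(\xi')$ is integrable on $\Pi$ for $0\le i\le6(N+1)$.

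In view of \eqref{kernel}, we may differentiate under the integral on $E_\sigma$. This gives the claim on $\Theta_\gamma$, and it bounds all derivatives of $R$ of order at most $N+1$ on $E_\sigma$ independently of $\sigma$.

The function $G=R-\sum\Theta_\gamma F_\gamma$ solves $G_s+\Delta G=0$ on $E_\sigma$, and its spatial derivatives of order at most $N$ vanish at the origin. Hence $\partial_s^j\partial_X^\gamma G(0,0)=0$ for $2j+|\gamma|\le N$. In the Taylor expansion of $G$ of order $N$, all remaining monomials, as well as the remainder, are $O(\sigma^{N+1})$ on $E_\sigma$.

\noindent\textbf{Step 3.} We prove (3). We have $0\le Z\le A\sigma^{2-N}=A\sigma^{-n}$ everywhere, and $Z(\xi)\le C|\xi|_p^{-n}$ outside $E_{2\sigma}$ by \eqref{kernel}. Thus $Z(\xi)\le C|\xi|_p^{-n}$ on $\Pi$. As $\sigma\to0$, $Z(\xi)\to\Gamma(\xi)$ for each $\xi\ne0$, uniformly with respect to $h$. By dominated convergence, $\int_\Pi FZ^2\to\int_\Pi F\Gamma^2$, again uniformly in $h$. Finally, $\Gamma(s,X)^2=(8\pi s)^{-n/2}\Gamma(s/2,X)$, so
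\[
\int_\Pi F\Gamma^2=\int_0^1(8\pi s)^{-n/2}F(s/2,0)\dd s>0 .\qedhere
\]
\end{proof}

\end{document}
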